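\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\AL}{\mathcal{A}_L}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PT}{\mathcal{P}_{\mathcal{T}}}
\newcommand{\PTp}{\mathcal{P}_{\mathcal{T}^\perp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{argmin}

\title{Globally Convergent Low Rank Plus Sparse Separation\\ Via a Leverage-Capped Concave Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a low rank matrix and a sparse vector from linear measurements that are nearly isometric only on incoherent tangent spaces. Sagan and Mitchell stated an error recursion for alternating proximal gradient descent in this setting, under conditions on the unknown error at each step. We modify the minimax concave penalty by capping leverage scores in its variational form, and prove a recursion with no such conditions. When the restricted isometry and orthogonality constants are below an absolute constant, the error decreases linearly to the noise level from every starting point, independently of the condition number. Every stationary point obeys the same error bound, and for strong signals it is the oracle bound. A second theorem needs only a lower isometry bound. The results cover compressive robust PCA, and robust matrix completion from $O(\mu rd\log^4d)$ noisy entries with a fraction of order $1/(\mu r)$ of adversarial outliers in each row and column.
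\end{abstract}

\textbf{Keywords:} Nonconvex Regularizers, Incoherence, Restricted Isometry, Matrix Completion, Robust PCA

\section{Introduction}

Many data sets are well described by a low rank matrix together with a few large errors. Separating the two parts is possible when the low rank part is incoherent, meaning that its singular vectors are spread over many coordinates. Convex methods do this with the nuclear and $l_1$ norms, at the price of shrinking the estimate. Concave penalties such as the minimax concave penalty (MCP) \cite{zhang} avoid the shrinkage.

The analysis of such penalties meets an obstacle. The measurements are informative only about incoherent matrices, but a penalty on singular values cannot tell whether a matrix is incoherent. Nothing in the penalty keeps the iterates where the assumptions apply. We remove this obstacle by building incoherence into the penalty, in a way that keeps the proximal step convex.

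\subsection{Summary of Contributions}

We observe
\[
b=\AL(L^*)+A_ss^*+\mathcal{E}\in\R^n,
\]
where $L^*\in\R^{d_1\times d_2}$ has low rank, $s^*\in\R^{d_s}$ is sparse and $\mathcal{E}$ is noise. Normalizing factors are absorbed into the linear maps $\AL$ and $A_s$. For $x=(L,s)$ write $\M x=\AL(L)+A_ss$. We consider the unconstrained problem
\begin{equation}\label{eq:problem}
\min_{L,s}\ \|\M(L,s)-b\|^2+\lambda\Phi_{\gamma_L}(L)+\lambda\phi_{\gamma_s}(s),
\end{equation}
with the regularizers defined in Section 2.

Our starting point is Theorem 1 of Sagan and Mitchell \cite{sm}. It assumes a restricted isometry property (RIP) on incoherent tangent spaces and on sparse vectors, and a restricted orthogonality property (ROP). It bounds the error after one step of alternating proximal gradient descent (APGD), provided that the regularization weights dominate the noise and the unknown error in the other block. The proof also needs the iterates to remain incoherent and of low rank.

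That last property does not follow from the hypotheses. Let $\AL$ read every entry of an $N\times N$ matrix except the $(1,1)$ entry, so that its RIP constant is $\kappa_L=O(1/N)$. Let $L^*$ be the all-ones matrix, with no noise and no sparse part. Any positive weight is then allowed. As the weight tends to zero, the first two iterates from zero with unit step both tend to $L^*-e_1e_1^T$, and the stated recursion gives $1\le\kappa_L$.

We prove the following.
\begin{enumerate}
\item Under the RIP and ROP, an error recursion holds at every step, from every starting point and for all thresholds $\gamma_L,\gamma_s\ge0$ (Theorem \ref{thm:main}). For small absolute constants it gives global linear convergence and bounds all stationary points. It assumes nothing about the condition number or the signal strength.
\item With a smaller step size, a lower isometry bound suffices (Theorem \ref{thm:lower}). As a result, the RIP and ROP constants need not be small if they hold at a higher order (Proposition \ref{prop:any}).
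\item Both theorems use the measurements only on differences $x-x^*$. We verify this weaker property for random entry sampling at a rate linear in $\mu r$ (Theorem \ref{thm:sampling}). Robust matrix completion then follows without sample splitting or leave-one-out sequences (Theorem \ref{thm:rmc}).
\end{enumerate}

These gains have costs. The regularizer uses upper bounds on the rank, the incoherence and the sparsity. Its proximal step is in general a semidefinite program, which takes polynomial time but is slower than a singular value decomposition (SVD). We also require the ROP for all allowed supports, whereas \cite{sm} states it for the true support, where it is vacuous if $s^*=0$.

\subsection{Related Works}

Meka, Jain and Dhillon \cite{mjd} proved an RIP for entry sampling on incoherent matrices, at a rate quadratic in $\mu r$, and left the incoherence of their iterates as a conjecture. For general measurements of a low rank plus sparse matrix, the closest work after \cite{sm} is that of Tanner and Vary \cite{tv}. They allow $O(d_1d_2/(\mu r)^2)$ arbitrarily placed corruptions, and their iterative methods call for a projection onto a nonconvex set of incoherent matrices. We solve only convex subproblems, and allow order $d_1d_2/(\mu r)$ corruptions spread over the rows and columns. Wright et al.\ \cite{wgmm} analyze the convex relaxation for corruptions with random support and signs.

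Loh and Wainwright \cite{lw} bound all stationary points of weakly convex penalized problems under restricted strong convexity and a side constraint. Gui, Han and Gu \cite{ghg} obtain oracle rates for concave spectral penalties. Carlsson, Gerosa and Olsson \cite{cgo} show that quadratic envelopes of rank penalties have a unique low rank stationary point, using an isometry bound on all matrices of a given rank. Such a bound fails in our setting, as the example above shows.

For robust matrix completion, Cherapanamjeri, Gupta and Jain \cite{cgj} tolerate an outlier fraction of order $1/(\mu r)$, with sample splitting and a sample size quadratic in $\mu r$. Wang and Wei \cite{ww} avoid splitting. For condition number $\varkappa$, they need a sampling rate of order $\varkappa^4\mu^3r^3\log(d)/d$ and an outlier fraction of order $(\varkappa\mu r)^{-2}$. Chen et al.\ \cite{cfmy} treat noise when the outliers have random support and signs. For exact completion without outliers, the optimal sample size $O(\mu rd\log d)$ is now known for the nuclear norm \cite{hariri1,yan} and for a fast nonconvex method \cite{hariri2}; see also \cite{cly}. We do not improve on that special case, and match its sample size only when $\mu r=O(\log d)$.

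Our regularizer builds on known ideas. Variational penalties of the form $\min_w\sum_is_i^2/w_i$ appear in \cite{mmp}, and include the $k$-support norm \cite{afs}, whose spectral version is studied in \cite{mps}. Their link to the MCP is in \cite{dcl}, and the matrix perspective is developed in \cite{bcp}. Subtracting the Frobenius norm to remove bias appears in \cite{cgo,dv}. What we add is the cap on leverage scores, together with the analysis showing that it can replace incoherence of the iterates. The proofs borrow Gaussian rounding from work on Grothendieck's inequality \cite{an}, and the chaining argument of Rudelson and Vershynin \cite{rv}.

\section{Alternating Proximal Gradient Descent Algorithm}

We write $\|\cdot\|_2$ for the spectral norm, $\|\cdot\|_{2,\infty}$ for the largest row norm and $\|\cdot\|_\infty$ for the largest absolute entry. For pairs, $\|(L,s)\|^2=\|L\|_F^2+\|s\|^2$. The letters $C$ and $c$ denote positive absolute constants.

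Fix $\mu\ge1$ and an integer $r\ge1$ with $2r\le\min(d_1,d_2)$, and put $\beta_i=\mu r/d_i$. Fix a family $\mathcal{S}$ of subsets of $\{1,\dots,d_s\}$ that contains the singletons and is closed under taking subsets. The sparse block may also be absent.

\begin{definition}
A matrix with compact SVD $U\Sigma V^T$ is admissible if its rank is at most $r$, $\|U\|_{2,\infty}^2\le\beta_1$ and $\|V\|_{2,\infty}^2\le\beta_2$. A vector is admissible if its support is in $\mathcal{S}$. A pair is admissible if both parts are.
\end{definition}

We relax the projectors onto admissible subspaces and supports to the convex sets
\[
\mathcal{K}_i=\{P\in\R^{d_i\times d_i}:0\preceq P\preceq I,\ \tr P\le r,\ P_{jj}\le\beta_i\ \forall j\},\qquad
\mathcal{W}=\conv\{\mathbf{1}_S:S\in\mathcal{S}\}.
\]
For $\gamma\ge0$ let
\begin{equation}\label{eq:h}
h_\gamma(L,P)=\sup_Y\big\{2\ip{L}{Y}-\tr\big(P(YY^T-\gamma I)\big)\big\}.
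\end{equation}
This equals $\tr(L^TP^\dagger L)+\gamma\tr P$ if the range of $L$ lies in that of $P$, and $+\infty$ otherwise. Our regularizers are
\begin{align*}
\Phi_\gamma(L)&=\tfrac12\min_{P\in\mathcal{K}_1}h_\gamma(L,P)+\tfrac12\min_{Q\in\mathcal{K}_2}h_\gamma(L^T,Q)-\|L\|_F^2,\\
\phi_\gamma(s)&=\min_{w\in\mathcal{W}}\sum_i\Big(\frac{s_i^2}{w_i}+\gamma w_i\Big)-\|s\|^2,
\end{align*}
with $0/0=0$. They are closely related to the MCP, $m_\gamma(t)=\gamma-(\sqrt\gamma-|t|)_+^2$.

\begin{proposition}\label{prop:mcp}
The functions $\Phi_\gamma+\|\cdot\|_F^2$ and $\phi_\gamma+\|\cdot\|^2$ are finite and convex. Moreover,
\[
\Phi_\gamma(L)\ge\sum_im_\gamma(\sigma_i(L))\ge0,\qquad\phi_\gamma(s)\ge\sum_im_\gamma(s_i)\ge0,
\]
and in each case the first inequality is an equality at admissible points.
\end{proposition}

\begin{proof}
By \eqref{eq:h}, $h_\gamma$ is jointly convex and lower semicontinuous. Its minimum over the compact convex set $\mathcal{K}_i$ is therefore attained and convex in $L$. It is finite because $(r/d_i)I\in\mathcal{K}_i$.

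Let $L=\sum_i\sigma_iu_iv_i^T$ be a compact SVD. For $Y=\sum_i\max(\sigma_i,\sqrt\gamma)u_iv_i^T$, the trace in \eqref{eq:h} is at most $\sum_i(\sigma_i^2-\gamma)_+$, which gives the lower bound. If $L$ is admissible, then $P=\sum_i\min(1,\sigma_i/\sqrt\gamma)u_iu_i^T$ and the corresponding $Q$ are feasible and attain it. When $\gamma=0$ the coefficients are read as $1$. The vector case is the same argument, coordinate by coordinate.
\end{proof}

Given $0<\lambda\le\frac12$ and a step size $0<\tau\le1$, APGD repeats
\begin{subequations}\label{eq:apgd}
\begin{align}
\tilde L^{k+1}&=L^k-\tau\AL^*\big(\M(L^k,s^k)-b\big),\\
L^{k+1}&=\argmin_L\ \|L-\tilde L^{k+1}\|_F^2+\tau\lambda\Phi_{\gamma_L}(L),\label{eq:Lstep}\\
\tilde s^{k+1}&=s^k-\tau A_s^T\big(\M(L^{k+1},s^k)-b\big),\\
s^{k+1}&=\argmin_s\ \|s-\tilde s^{k+1}\|^2+\tau\lambda\phi_{\gamma_s}(s).\label{eq:sstep}
\end{align}
\end{subequations}
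Both subproblems are strongly convex. Their optimality conditions show that the fixed points of \eqref{eq:apgd} are exactly the stationary points of \eqref{eq:problem}.

By Proposition \ref{prop:mcp}, if ordinary MCP thresholding returns an admissible point, that point also solves our subproblem. So a step differs from the MCP step of \cite{sm} only when the latter would leave the admissible set.

In general, \eqref{eq:Lstep} is a semidefinite program, since $\tr(L^TP^\dagger L)$ is the least trace of a matrix $N$ with
$\left(\begin{smallmatrix}P&L\\L^T&N\end{smallmatrix}\right)\succeq0$.
In our examples $\mathcal{S}$ is a \emph{budget family}: it is given by integer bounds on the size of the support and, for matrices, on its size in each row and column. By integrality of network flows, $\mathcal{W}$ is then the part of the unit cube that satisfies the same bounds, and \eqref{eq:sstep} is a second order cone program of polynomial size.

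\section{Analysis of APGD Algorithm}

Throughout, $x^*=(L^*,s^*)$ is admissible. Let $L^*$ have rank $r^*\le r$ and singular vector matrices $U,V$, and let $\Omega$ be the support of $s^*$. Put $U_\perp=I-UU^T$ and $V_\perp=I-VV^T$. The tangent space generated by $U$ and $V$ is $\mathcal{T}=\{UN_1^T+N_2V^T\}$, and $\PTp X=U_\perp XV_\perp$.

For $x=(L,s)$ write $\Delta=(\Delta_L,\Delta_s)=x-x^*$. We measure the error by
\[
D_L^2=\|\Delta_L\|_F^2+\Phi_0(L),\qquad D_s^2=\|\Delta_s\|^2+\phi_0(s),\qquad D^2=D_L^2+D_s^2.
\]
These quantities dominate the Euclidean errors, and equal them at admissible points such as $x=0$. A prime or a superscript $k$ indicates evaluation at $x'$ or at $x^k$.

\subsection{Restricted Isometry and Orthogonality Properties}

Let $\mathfrak{T}$ be the union of all $3\mu$-incoherent tangent spaces of rank $2r$, the order used in \cite{sm}. These are generated by matrices with $2r$ orthonormal columns and squared row norms at most $6\beta_1$ and $6\beta_2$.

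\begin{definition}\label{def:rip}
The maps satisfy the RIP with constants $\kappa_L,\kappa_s$ and the ROP with constant $\kappa$ if
\begin{align*}
\big|\|\AL X\|^2-\|X\|_F^2\big|&\le\kappa_L\|X\|_F^2&&\text{for }X\in\mathfrak{T},\\
\big|\|A_sy\|^2-\|y\|^2\big|&\le\kappa_s\|y\|^2&&\text{for $y$ a sum of two admissible vectors},\\
|\ip{\AL X}{A_sy}|&\le\kappa\|X\|_F\|y\|&&\text{for $X\in\mathfrak{T}$ and $y$ admissible}.
\end{align*}
\end{definition}

The convergence proof uses only the following version, which refers to a single $x^*$.

\begin{definition}\label{def:anch}
The anchored constants at $x^*$ are the least $\delta_L,\delta_s,\delta\ge0$ such that, for all $x$ and $x'$,
\begin{align*}
|\ip{\AL\Delta_L}{\AL\Delta_L'}-\ip{\Delta_L}{\Delta_L'}|&\le\delta_LD_LD_L',\\
|\ip{A_s\Delta_s}{A_s\Delta_s'}-\ip{\Delta_s}{\Delta_s'}|&\le\delta_sD_sD_s',\\
|\ip{\AL\Delta_L}{A_s\Delta_s}|&\le\delta D_LD_s.
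\end{align*}
\end{definition}

Here $x$ and $x'$ are arbitrary. They may have full rank, be coherent, or be dense.

\subsection{Main Result}

Let $Z=\AL^*\mathcal{E}$ and $z=A_s^T\mathcal{E}$. Define the error levels
\[
\varepsilon_L^2=\lambda^{-2}\|\PT Z\|_F^2+\xi_L,\qquad\varepsilon_s^2=\lambda^{-2}\|z_\Omega\|^2+\xi_s,
\]
where
\begin{align*}
\xi_L&=\sum_{i\le r^*}\big(2\gamma_L-\sigma_i(L^*)^2\big)_++r\big(4\lambda^{-2}\|\PTp Z\|_2^2-2\gamma_L\big)_+,\\
\xi_s&=\sum_{i\in\Omega}\big(2\gamma_s-(s_i^*)^2\big)_++\max_{S\in\mathcal{S}}\sum_{i\in S\setminus\Omega}\big(4\lambda^{-2}z_i^2-2\gamma_s\big)_+.
\end{align*}

\begin{theorem}\label{thm:main}
Let $x^*$ be admissible, let $\mathcal{E}$ be arbitrary, and let $\gamma_L,\gamma_s\ge0$. Run APGD with $\tau=1$ and $\lambda=\frac12$ from any $x^0$.
\begin{enumerate}
\item[(a)] The RIP and ROP imply $\delta_L\le C\kappa_L$, $\delta_s\le2\kappa_s$ and $\delta\le C\kappa$.
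\item[(b)] For every $k\ge0$,
\begin{align*}
D_L^{k+1}&\le8\delta_LD_L^k+8\delta D_s^k+\varepsilon_L,\\
D_s^{k+1}&\le8\delta_sD_s^k+8\delta D_L^{k+1}+\varepsilon_s.
\end{align*}
\item[(c)] Suppose $\delta_L,\delta_s,\delta\le\frac1{40}$, as is the case when $\kappa_L,\kappa_s,\kappa\le c$. Then
\begin{gather*}
\|L^k-L^*\|_F+\|s^k-s^*\|\le2^{-k}(D_L^0+D_s^0)+3(\varepsilon_L+\varepsilon_s),\\
\limsup_{k\to\infty}\|L^k-L^*\|_F\le2\varepsilon_L+14\delta\varepsilon_s.
\end{gather*}
Every stationary point of \eqref{eq:problem} satisfies both bounds, without the term containing $2^{-k}$.
\end{enumerate}
\end{theorem}

The first term of $\varepsilon_L^2$ is, up to a constant, the error of an oracle that knows $\mathcal{T}$. The term $\xi_L$ vanishes when $4\|Z\|_2\le\sqrt{2\gamma_L}\le\sigma_{r^*}(L^*)$, even if $r$ overestimates the rank. The same holds for the sparse part.

If the noise level is unknown, one can take $\gamma_L=\gamma_s=0$. Since $\|\PT Z\|_F^2\le2r\|Z\|_2^2$, this gives
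\begin{equation}\label{eq:gamma0}
\varepsilon_L^2\le24r\|Z\|_2^2,\qquad\varepsilon_s^2\le20\max_{S\in\mathcal{S}}\|z_S\|^2
\end{equation}
for signals of any strength. Without noise, $x^*$ is then the only stationary point. Uniqueness also holds with noise when the oracle least squares estimate is admissible and is separated from its residual.

\begin{corollary}
Let $\kappa_L,\kappa_s,\kappa\le c$, $\tau=1$ and $\lambda=\frac12$. Let $\hat x=(\hat L,\hat s)$ be admissible, with residual $\hat{\mathcal{E}}=b-\M\hat x$. Suppose that $\AL^*\hat{\mathcal{E}}$ is orthogonal to the tangent space of $\hat L$, that $A_s^T\hat{\mathcal{E}}$ vanishes on the support of $\hat s$, and that
\[
4\|\AL^*\hat{\mathcal{E}}\|_2\le\sqrt{2\gamma_L}\le\min_{\sigma_i(\hat L)>0}\sigma_i(\hat L),\qquad
4\|A_s^T\hat{\mathcal{E}}\|_\infty\le\sqrt{2\gamma_s}\le\min_{\hat s_i\ne0}|\hat s_i|.
\]
Then $\hat x$ is the only stationary point, and APGD converges to it linearly from every start.
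\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main} with $(\hat x,\hat{\mathcal{E}})$ in place of $(x^*,\mathcal{E})$. Both error levels are zero.
\end{proof}

The next theorem drops the upper isometry bounds.

\begin{theorem}\label{thm:lower}
Let $x^*$ be admissible and $0<\lambda\le\frac12$. Suppose that
\begin{equation}\label{eq:growth}
\|\M\Delta\|^2\ge2\lambda\|\Delta\|^2-\tfrac\lambda4D^2\qquad\text{for all }x.
\end{equation}
If $\tau\le\min\{1,\lambda/(4\|\M\|^4)\}$, where $\|\M\|$ is the operator norm, then from any $x^0$,
\[
\|x^k-x^*\|^2\le(1+\tau\lambda)^{-k}\|x^0-x^*\|^2+2(\varepsilon_L^2+\varepsilon_s^2).
\]
Every stationary point satisfies $\|x-x^*\|^2\le2(\varepsilon_L^2+\varepsilon_s^2)$.
\end{theorem}

\begin{proposition}\label{prop:any}
Let $\mathcal{S}$ be a budget family, let $0<a\le\bar a$, and let $K\ge C\bar a/a$ be an integer with $2Kr\le\min(d_1,d_2)$. Suppose that
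\[
a\|(X,y)\|^2\le\|\M(X,y)\|^2\le\bar a\|(X,y)\|^2
\]
whenever the support of $y$ obeys $K+1$ times the budgets, and $X$ lies in a tangent space whose generators have at most $2Kr$ orthonormal columns and squared row norms at most $6K\beta_1$ and $6K\beta_2$. Then \eqref{eq:growth} holds at every admissible $x^*$ for all $\lambda\le a/4$.
\end{proposition}

\subsection{Proof of Main Result}

We use five lemmas, which are proved in Section 3.4. The first shows that the regularizer controls $D$ and absorbs the noise outside $\mathcal{T}$ and $\Omega$.

\begin{lemma}\label{lem:reg}
For all $L$ and $s$,
\begin{align*}
\lambda\big(\Phi_{\gamma_L}(L)-\Phi_{\gamma_L}(L^*)\big)&\ge\tfrac\lambda2D_L^2-\lambda\|\Delta_L\|_F^2+2\ip{\PTp Z}{\Delta_L}-\tfrac\lambda2\xi_L,\\
\lambda\big(\phi_{\gamma_s}(s)-\phi_{\gamma_s}(s^*)\big)&\ge\tfrac\lambda2D_s^2-\lambda\|\Delta_s\|^2+2\ip{z_{\Omega^c}}{\Delta_s}-\tfrac\lambda2\xi_s.
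\end{align*}
\end{lemma}

The second describes the error in terms of $D_L$.

\begin{lemma}\label{lem:structure}
For every $L$, the following hold.
\begin{enumerate}
\item[(i)] $\Delta_L=\Delta_LVV^T+P^{1/2}H$ for some $P\in\mathcal{K}_1$ and $\|H\|_F^2\le2D_L^2$.
\item[(ii)] $\PTp\Delta_L=F\Sigma G^T$, where $\Sigma$ is diagonal and nonnegative, $\|F\|_{2,\infty}^2\le4\beta_1$, $\|G\|_{2,\infty}^2\le4\beta_2$, and $\|F\Sigma\|_F^2+\|G\Sigma\|_F^2\le2D_L^2$.
\end{enumerate}
\end{lemma}

Call a $d_1\times d_2$ matrix an \emph{atom} if it has the form $FN^T$ or $NG^T$, where the factors have $r$ columns and
\[
\|N\|_F\le1,\qquad\|F\|_2,\|G\|_2\le1,\qquad\|F\|_{2,\infty}^2\le\beta_1,\qquad\|G\|_{2,\infty}^2\le\beta_2.
\]
The set $\mathcal{G}$ of atoms is compact and symmetric, and lies in the Frobenius unit ball. Let $\mathcal{G}_s$ be the set of admissible vectors of norm at most one. The next two lemmas express any error as an average of such elements.

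\begin{lemma}\label{lem:round}
If $P\in\mathcal{K}_1$, then $P^{1/2}H\in\frac92\|H\|_F\conv\mathcal{G}$ for every $H$. Consequently $\Delta_L\in8D_L\conv\mathcal{G}$ for every $L$.
\end{lemma}

\begin{lemma}\label{lem:sparse}
For every $s$, we have $\Delta_s\in\sqrt2D_s\conv\mathcal{G}_s$.
\end{lemma}

The sum of two incoherent subspaces need not be incoherent, so the RIP does not apply directly to a sum of atoms. The last lemma gets around this.

\begin{lemma}\label{lem:shift}
If $Y$ is a sum of two atoms, there is $Y_0$ with $\|Y_0\|_F^2\le8$ such that $Y_0$, $Y+4Y_0$ and $Y-4Y_0$ all belong to $\mathfrak{T}$. In particular, every atom is the average of two elements of $\mathfrak{T}$ of norm at most $13$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) Let $q(X)=\|\AL X\|^2-\|X\|_F^2$. For $Y$ and $Y_0$ as in Lemma \ref{lem:shift},
\[
q(Y)=\tfrac12q(Y+4Y_0)+\tfrac12q(Y-4Y_0)-16q(Y_0).
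\]
The RIP gives $|q(Y)|\le\kappa_L(\|Y\|_F^2+32\|Y_0\|_F^2)\le260\kappa_L$. By polarization, the bilinear form of $q$ is at most $130\kappa_L$ in absolute value on pairs of atoms. Lemma \ref{lem:round} then gives $\delta_L\le64\cdot130\kappa_L$.

Likewise, polarization bounds the sparse bilinear form by $\kappa_s$ on $\mathcal{G}_s\times\mathcal{G}_s$, so $\delta_s\le2\kappa_s$ by Lemma \ref{lem:sparse}. Finally, Lemmas \ref{lem:round} and \ref{lem:sparse} give
\begin{equation}\label{eq:cross}
\delta\le8\sqrt2\sup_{X\in\mathcal{G},\,y\in\mathcal{G}_s}|\ip{\AL X}{A_sy}|,
\end{equation}
and the supremum is at most $13\kappa$ by Lemma \ref{lem:shift}.

(b) We first allow general $\tau$ and $\lambda$. The objective in \eqref{eq:Lstep} is $(1-\tau\lambda)\|L\|_F^2$ plus a convex function. Its value at $L^*$ therefore exceeds its minimum by at least $(1-\tau\lambda)\|\Delta_L^{k+1}\|_F^2$. Expanding the squares gives
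\[
\tfrac2\tau\ip{L^{k+1}-\tilde L^{k+1}}{\Delta_L^{k+1}}+\lambda\big(\Phi_{\gamma_L}(L^{k+1})-\Phi_{\gamma_L}(L^*)\big)\le\lambda\|\Delta_L^{k+1}\|_F^2.
\]
Now $L^{k+1}-\tilde L^{k+1}=\Delta_L^{k+1}-\Delta_L^k+\tau\AL^*\M\Delta^k-\tau Z$. Substituting this and using Lemma \ref{lem:reg},
\begin{multline}\label{eq:basicL}
\tfrac2\tau\ip{\Delta_L^{k+1}-\Delta_L^k}{\Delta_L^{k+1}}+2\ip{\AL\Delta_L^k+A_s\Delta_s^k}{\AL\Delta_L^{k+1}}+\tfrac\lambda2(D_L^{k+1})^2\\
\le2\lambda\|\Delta_L^{k+1}\|_F^2+2\|\PT Z\|_F\|\Delta_L^{k+1}\|_F+\tfrac\lambda2\xi_L.
\end{multline}
The same argument for \eqref{eq:sstep} gives
\begin{multline}\label{eq:basics}
\tfrac2\tau\ip{\Delta_s^{k+1}-\Delta_s^k}{\Delta_s^{k+1}}+2\ip{\AL\Delta_L^{k+1}+A_s\Delta_s^k}{A_s\Delta_s^{k+1}}+\tfrac\lambda2(D_s^{k+1})^2\\
\le2\lambda\|\Delta_s^{k+1}\|^2+2\|z_\Omega\|\|\Delta_s^{k+1}\|+\tfrac\lambda2\xi_s.
\end{multline}

Set $\tau=1$ and $\lambda=\frac12$. The right side of \eqref{eq:basicL} is at most $2\|\Delta_L^{k+1}\|_F^2+\frac14\varepsilon_L^2$, and the first of these terms cancels with the same term on the left. By Definition \ref{def:anch},
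\[
(D_L^{k+1})^2\le8(\delta_LD_L^k+\delta D_s^k)D_L^{k+1}+\varepsilon_L^2.
\]
For nonnegative numbers, $t^2\le ut+v^2$ implies $t\le u+v$. This proves the first recursion. The second follows from \eqref{eq:basics} in the same way.

(c) By (b),
\[
D_L^{k+1}+D_s^{k+1}\le\tfrac65D_L^{k+1}+\tfrac15D_s^k+\varepsilon_s\le\tfrac6{25}D_L^k+\tfrac{11}{25}D_s^k+\tfrac65\varepsilon_L+\varepsilon_s.
\]
Iterating gives the first bound. In particular, the upper limits $\ell_L$ and $\ell_s$ of $D_L^k$ and $D_s^k$ are finite. By (b), they satisfy
\[
\ell_L\le10\delta\ell_s+\tfrac54\varepsilon_L,\qquad\ell_s\le10\delta\ell_L+\tfrac54\varepsilon_s.
\]
Since $10\delta\le\frac14$, we get $\ell_L\le\frac43\varepsilon_L+\frac{40}3\delta\varepsilon_s$. For a stationary point, apply these bounds to the constant sequence that starts there.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $u=(u_L,u_s)=x^{k+1}-x^k$ and $e_k=\|\Delta^k\|^2$. Add \eqref{eq:basicL} and \eqref{eq:basics}. Their first terms sum to $(e_{k+1}-e_k+\|u\|^2)/\tau$. Their second terms sum to
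\[
2\|\M\Delta^{k+1}\|^2-2\ip{\M u}{\AL\Delta_L^{k+1}}-2\ip{A_su_s}{A_s\Delta_s^{k+1}}.
\]
The two subtracted terms total at most
\[
2\sqrt2\|\M\|^2\|u\|\sqrt{e_{k+1}}\le\|u\|^2/\tau+2\tau\|\M\|^4e_{k+1}\le\|u\|^2/\tau+\tfrac\lambda2e_{k+1}.
\]
By \eqref{eq:growth}, $2\|\M\Delta^{k+1}\|^2+\frac\lambda2(D^{k+1})^2\ge4\lambda e_{k+1}$. By Young's inequality, the two right sides sum to at most $\frac52\lambda e_{k+1}+2\lambda(\varepsilon_L^2+\varepsilon_s^2)$. Hence
\[
(1+\tau\lambda)e_{k+1}\le e_k+2\tau\lambda(\varepsilon_L^2+\varepsilon_s^2),
\]
and both claims follow.
\end{proof}

The subproblems need not be solved exactly. A point whose objective is within $\zeta$ of the minimum lies within $\sqrt{2\zeta}$ of the minimizer. Using it adds at most $(\zeta+2\sqrt{2\zeta}\|\Delta_L^{k+1}\|_F)/\tau$ to the right side of \eqref{eq:basicL}, and similarly for \eqref{eq:basics}. These terms have the same form as the noise terms, so they increase $\varepsilon_L$ and $\varepsilon_s$ by $O(\sqrt\zeta/(\tau\lambda))$.

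\subsection{Proofs of Supporting Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:reg}]
Write $\gamma=\gamma_L$, and let $W=\frac2\lambda\PTp Z$ and $Y=L^*+W$. The nonzero singular values of $Y$ are those of $L^*$ together with those of $W$. So for $P\in\mathcal{K}_1$,
\begin{align*}
\tr\big(P(YY^T-2\gamma I)\big)&\le\sum_{i\le r}\big(\sigma_i(Y)^2-2\gamma\big)_+\\
&\le\sum_{i\le r^*}\big(\sigma_i(L^*)^2-2\gamma\big)_++r\big(\|W\|_2^2-2\gamma\big)_+
=\|L^*\|_F^2-2\gamma r^*+\xi_L.
\end{align*}
The same bound holds for $Y^T$ and $Q\in\mathcal{K}_2$. Using this $Y$ in \eqref{eq:h}, and $\ip{W}{L^*}=0$, we obtain
\[
\Phi_{2\gamma}(L)\ge-\|\Delta_L\|_F^2+2\ip{W}{\Delta_L}+2\gamma r^*-\xi_L.
\]
The function $\gamma\mapsto\Phi_\gamma(L)$ is a minimum of affine functions, so $2\Phi_\gamma\ge\Phi_0+\Phi_{2\gamma}$. Also $\Phi_\gamma(L^*)\le\gamma r^*$ by Proposition \ref{prop:mcp}. Therefore
\[
2\big(\Phi_\gamma(L)-\Phi_\gamma(L^*)\big)\ge D_L^2-2\|\Delta_L\|_F^2+2\ip{W}{\Delta_L}-\xi_L.
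\]
Multiplying by $\lambda/2$ gives the first inequality.

For the second, take $y=s^*+\frac2\lambda z_{\Omega^c}$. For $w\in\mathcal{W}$ we have $s_i^2/w_i\ge2s_iy_i-w_iy_i^2$ and
\[
\sum_iw_i(y_i^2-2\gamma_s)\le\max_{S\in\mathcal{S}}\sum_{i\in S}(y_i^2-2\gamma_s)\le\|s^*\|^2-2\gamma_s|\Omega|+\xi_s.
\]
The remaining steps are identical.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:structure}]
Let $P$ and $Q$ attain the minima in $\Phi_0(L)$. Write $P^{-1/2}$ for $(P^\dagger)^{1/2}$, and likewise for $Q$. Put $H=P^{-1/2}LV_\perp$ and $H'=U_\perp LQ^{-1/2}$.

The range of $L$ lies in that of $P$, and $P\preceq I$, so $L^T(P^\dagger-I)L\succeq0$. Since $LV_\perp=\Delta_LV_\perp$,
\[
\|H\|_F^2=\|LV_\perp\|_F^2+\tr\big(V_\perp L^T(P^\dagger-I)LV_\perp\big)\le\|\Delta_L\|_F^2+h_0(L,P)-\|L\|_F^2.
\]
Adding the corresponding bound for $H'$ gives $\|H\|_F^2+\|H'\|_F^2\le2D_L^2$. As $P^{1/2}H=\Delta_LV_\perp$, part (i) follows.

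For (ii), take a compact SVD $P^{-1/2}LQ^{-1/2}=U_1\Sigma V_1^T$. Set $F=U_\perp P^{1/2}U_1$ and $G=V_\perp Q^{1/2}V_1$. Then
\[
F\Sigma G^T=U_\perp LV_\perp=\PTp\Delta_L,\qquad F\Sigma V_1^T=H',\qquad U_1\Sigma G^T=H,
\]
which gives the bound on $\|F\Sigma\|_F^2+\|G\Sigma\|_F^2$. Finally,
\[
\|e_i^TF\|\le\|e_i^TP^{1/2}\|+\|e_i^TU\|\,\|U^TP^{1/2}U_1\|_2\le2\sqrt{\beta_1},
\]
and similarly for $G$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:round}]
Let $\Gamma\in\R^{d_1\times r}$ have independent standard normal entries, and let $R=P^{1/2}\Gamma/\sqrt r$. Form $\tilde R$ by shrinking row $i$ of $R$ to norm $\sqrt{P_{ii}}$ whenever it is longer. Then $\|\tilde R\|_{2,\infty}^2\le\beta_1$ and $\|\tilde R\|_2\le\|R\|_2$.

Write row $i$ of $P^{1/2}$ as $\sqrt{P_{ii}}\,\theta^T$ with $\|\theta\|=1$. Put $g=\Gamma^T\theta$ and $\rho=\|g\|/\sqrt r$. Row $i$ of $\tilde R$ is $\sqrt{P_{ii}/r}\,\min(1,1/\rho)g^T$, and $\E[\Gamma^T\mid g]=g\theta^T$. The vector $g$ is standard normal for every $i$, so
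\[
\E\big[\tilde R\Gamma^T\big]/\sqrt r=c_rP^{1/2},\qquad c_r=\E\min(\rho^2,\rho).
\]
We have $\min(\rho^2,\rho)\ge\rho^2-\frac4{27}\rho^4$, $\E\rho^2=1$ and $\E\rho^4\le3$. Thus $c_r\ge\frac59$.

With $N=H^T\Gamma/\sqrt r$, it follows that $P^{1/2}H=c_r^{-1}\E[\tilde RN^T]$. The matrix $\tilde RN^T$ is an atom multiplied by $\max(1,\|R\|_2)\|N\|_F$.

Chevet's inequality \cite{vershynin} gives $\E\|P^{1/2}\Gamma\|_2\le\sqrt{\tr P}+\sqrt r\le2\sqrt r$. This norm is a $1$-Lipschitz function of $\Gamma$, so its variance is at most one. Hence $\E\|R\|_2^2\le5$. Also $\E\|N\|_F^2=\|H\|_F^2$. By Cauchy--Schwarz,
\[
\E\big[\max(1,\|R\|_2)\|N\|_F\big]\le\sqrt6\|H\|_F.
\]
The first claim follows because $\frac95\sqrt6<\frac92$ and $\conv\mathcal{G}$ is closed and contains zero.

For the second claim, use Lemma \ref{lem:structure}(i). After padding $V$ with zero columns, $(\Delta_LV)V^T\in D_L\mathcal{G}$, and $1+\frac92\sqrt2<8$.
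\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sparse}]
Let $w$ attain $\phi_0(s)$. Choose a random $S\in\mathcal{S}$ with $\E\mathbf{1}_S=w$. Let $y_i=s_i/w_i$ for $i\in S\setminus\Omega$, and $y_i=0$ otherwise. Then $y$ is admissible, $\E y=s_{\Omega^c}$, and
\[
\E\|y\|^2=\sum_{i\notin\Omega}s_i^2/w_i\le\|s_{\Omega^c}\|^2+\phi_0(s).
\]
So $\Delta_s=(\Delta_s)_\Omega+\E y$, where $\|(\Delta_s)_\Omega\|+\E\|y\|\le\sqrt2D_s$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:shift}]
Write each atom as $FN_1^T+N_2G^T$, with the two unused factors set to zero. Concatenate the factors of the two atoms, dividing those of type $F,G$ by $\sqrt2$ and multiplying the others by $\sqrt2$. This gives $Y=\bar F\bar N_1^T+\bar N_2\bar G^T$ with $\|\bar N_1\|_F^2+\|\bar N_2\|_F^2\le4$. The matrices $\bar F,\bar G$ have $2r$ columns, spectral norms at most one, and squared row norms at most $\beta_1,\beta_2$.

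By the Schur--Horn theorem, there are $F_0$ and $G_0$ with $2r$ orthonormal columns and all squared row norms equal to $2r/d_1$ and $2r/d_2$. Put $Y_0=F_0\bar N_1^T+\bar N_2G_0^T$. Then $Y_0\in\mathfrak{T}$, $\|Y_0\|_F^2\le8$, and
\[
Y\pm4Y_0=(\bar F\pm4F_0)\bar N_1^T+\bar N_2(\bar G\pm4G_0)^T.
\]
The matrix $\bar F\pm4F_0$ has smallest singular value at least $3$ and row norms at most $(1+4\sqrt2)\sqrt{\beta_1}$. An orthonormal basis of its range therefore has $2r$ columns and squared row norms at most $(1+4\sqrt2)^2\beta_1/9<6\beta_1$. The same holds for $\bar G\pm4G_0$, so $Y\pm4Y_0\in\mathfrak{T}$. For the last claim, take the second atom to be zero and note that $1+4\sqrt8<13$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:any}]
Take $P,H$ from Lemma \ref{lem:structure}(i), and let $w$ attain $\phi_0(s)$. Let $\Pi$ project onto the eigenvectors of $P$ with eigenvalue at least $1/K$. Let $J=\{i\notin\Omega:w_i<1/K\}$. Split $\Delta=u+v$, where
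\[
v=(v_L,v_s)=\big((I-\Pi)P^{1/2}H,\ s_J\big).
\]
Since $\Pi\preceq KP$ and $\mathbf{1}_{\{w_i\ge1/K\}}\le Kw_i$, the hypothesis applies to $u$. Also $\|v\|^2\le2D^2/K$.

The matrix $P'=K(I-\Pi)P$ lies in the set $\mathcal{K}_1$ formed with $Kr$ in place of $r$, and $v_L=K^{-1/2}(P')^{1/2}H$. Lemmas \ref{lem:round} and \ref{lem:shift}, with $Kr$ in place of $r$, give $\|\AL v_L\|\le C\sqrt{\bar a/K}\,D_L$.

The vector $Kw_J$ lies in the unit cube and obeys $K$ times the budgets, so it is the mean indicator of a random set obeying those bounds. As in the proof of Lemma \ref{lem:sparse}, $v_s$ is the mean of vectors supported on such sets, with second moment $\sum_{i\in J}s_i^2/(Kw_i)\le D_s^2/K$. Hence $\|A_sv_s\|\le\sqrt{\bar a/K}\,D_s$.

Combining these bounds,
\[
\|\M\Delta\|\ge\sqrt a\,\|u\|-\|\M v\|\ge\sqrt a\,\|\Delta\|-C\sqrt{\bar a/K}\,D.
\]
So $\|\M\Delta\|^2\ge\frac a2\|\Delta\|^2-C^2(\bar a/K)D^2$. For $K\ge16C^2\bar a/a$ this is \eqref{eq:growth} with $\lambda=a/4$. Smaller values of $\lambda$ follow because the left side of \eqref{eq:growth} is nonnegative and the right side is linear in $\lambda$.
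\end{proof}

\section{Results for Specific Models}

We now bound the anchored constants in two settings. Put $d=d_1+d_2$ and $\beta=\max(\beta_1,\beta_2)$.

\subsection{Matrix Completion}

Let $\Omega^{obs}$ contain each entry independently with probability $p$, and let $\AL(X)=p^{-1/2}(X_{ij})_{(i,j)\in\Omega^{obs}}$. For small $p$ this map fails the RIP of Definition \ref{def:rip}. Indeed, $\mathfrak{T}$ contains matrices supported on the unobserved entries of a single column. The usual sampling bound, which is the one invoked in \cite{sm}, concerns one fixed tangent space. The anchored property does hold.

\begin{theorem}\label{thm:sampling}
Fix an admissible $L^*$. If
\begin{equation}\label{eq:p}
p\ge C\,\frac{\mu r}{\min(d_1,d_2)}\,\min\{\log^4d,\ \mu r+\log d\},
\end{equation}
then $\delta_L\le\frac1{40}$ with probability at least $1-Cd^{-10}$.
\end{theorem}

Theorem \ref{thm:main} therefore applies to matrix completion, with the same sample reused at every step. The proof rests on a covering estimate. Let $\mathcal{N}(\mathcal{X},u)$ be the least number of $\|\cdot\|_\infty$ balls of radius $u$ that cover a set $\mathcal{X}$.

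\begin{lemma}\label{lem:cover}
Let $\mathcal{X}$ consist of the matrices $F\Sigma G^T$ with $\Sigma$ diagonal and nonnegative, $\|F\|_{2,\infty}^2,\|G\|_{2,\infty}^2\le4\beta$ and $\|F\Sigma\|_F^2+\|G\Sigma\|_F^2\le2$. For $0<u\le\sqrt\beta$,
\[
\log\mathcal{N}(\mathcal{X},12u)\le C\beta u^{-2}\log(d)\log(2\beta/u^2).
\]
\end{lemma}

\begin{proof}
We show that $X\in\mathcal{X}$ can be estimated entrywise from a Gaussian sample that carries little information, and then apply Fano's inequality.

Fix a factorization of $X$. Let $\sigma_l$ be the diagonal entries of $\Sigma$, and let $v_l\in\R^d$ stack the $l$th columns of $F$ and $G$. Then $X$ is the upper right block of $\sum_l\sigma_lv_lv_l^T$, and $\sum_l\sigma_l^2\|v_l\|^2\le2$.

Set $t_j=2^ju/\beta$ and $J=\lceil\log_2(2\beta/u^2)\rceil$, so that $t_J\ge1/u$. The terms with $\sigma_l\le t_0$ contribute at most $4\beta t_0=4u$ to any entry of $X$. Those with $\sigma_l>t_J$ contribute at most $(2t_J)^{-1}\sum_l\sigma_l^2\|v_l\|^2\le u$. Group the others as
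\[
K_j=\sum_{t_{j-1}<\sigma_l\le t_j}\sigma_lv_lv_l^T,\qquad1\le j\le J.
\]
The diagonal entries of $K_j$ are at most $4\beta t_j$, and $\sum_jt_j\tr K_j\le4$.

For each $j$, draw $n_j=\lceil C_04^jJ\log d\rceil$ independent vectors from $N(0,\beta t_jI+K_j)$. Let $\hat X$ be the upper right block of the sum over $j$ of their empirical second moment matrices. By the preceding paragraph, $\|\E\hat X-X\|_\infty\le5u$.

Coordinates at level $j$ have variance at most $5\cdot2^ju$. Each entry of $\hat X-\E\hat X$ is thus a sum of independent centered variables, of which $n_j$ have subexponential norm at most $C2^ju/n_j$. The squares of these norms sum to at most $Cu^2/(C_0\log d)$, and the largest norm is at most $Cu/(C_0\log d)$. For a large absolute constant $C_0$, Bernstein's inequality and a union bound give $\|\hat X-X\|_\infty\le6u$ with probability at least $\frac12$.

The Kullback--Leibler divergence of $N(0,tI+K)$ from $N(0,tI)$ is at most $\tr K/(2t)$. So the divergence of the whole sample from the sample with all $K_j=0$ is at most
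\[
\sum_j\frac{n_j\tr K_j}{2\beta t_j}\le\frac{C_0J\beta\log d}{u^2}\sum_jt_j\tr K_j\le\frac{4C_0J\beta\log d}{u^2}.
\]
The reference distribution does not depend on $X$.

Now take $m$ points of $\mathcal{X}$ at pairwise distance greater than $12u$. The sample identifies each of them with probability at least $\frac12$. Fano's inequality gives $\frac12\log m\le4C_0J\beta u^{-2}\log d+\log2$. A maximal such set is a cover, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sampling}]
Note that $1/d\le\beta\le1$. Let $\mathcal{C}=\{\Delta_L/D_L:L\ne L^*\}$. By Lemma \ref{lem:structure}(ii), $\mathcal{C}\subseteq\mathcal{B}+\mathcal{X}$, where $\mathcal{B}$ is the Frobenius unit ball of $\mathcal{T}$. We treat the two terms of the minimum in \eqref{eq:p} separately.

\emph{Case 1: $p\ge C\beta\log^4d$.} Define
\[
\mathcal{Y}=\{(X\pm X')/2:X,X'\in\mathcal{C}\},\qquad\Theta=\sup_{Y\in\mathcal{Y}}\big|\|\AL Y\|^2-\|Y\|_F^2\big|.
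\]
By polarization, $\delta_L\le2\Theta$. Since $\|\PT(e_ie_j^T)\|_F^2\le2\beta$, matrices in $\mathcal{B}$ have entries at most $\sqrt{2\beta}$ in absolute value. For $\mathcal{X}$ the bound is $2\sqrt{2\beta}$. So every $Y\in\mathcal{Y}$ has $\|Y\|_F\le1$ and $\|Y\|_\infty\le C\sqrt\beta$.

The dual Sudakov inequality \cite{lt} gives, for a standard Gaussian matrix $\Gamma$,
\[
\log\mathcal{N}(\mathcal{B},u)\le Cu^{-2}(\E\|\PT\Gamma\|_\infty)^2\le C\beta u^{-2}\log d.
\]
With Lemma \ref{lem:cover}, this yields $\log\mathcal{N}(\mathcal{Y},u)\le C\beta u^{-2}\log^2d$ for $u\ge d^{-2}$. For smaller $u$ we use the volume bound $d_1d_2\log(3/u)$. Hence
\[
\int_0^\infty\sqrt{\log\mathcal{N}(\mathcal{Y},u)}\,du\le C\sqrt\beta\log^2d.
\]

By symmetrization, $\E\Theta\le2\E\sup_{Y\in\mathcal{Y}}|p^{-1}\sum_{\Omega^{obs}}\eta_{ij}Y_{ij}^2|$, with independent signs $\eta_{ij}$. Given $\Omega^{obs}$, this process is subgaussian for the metric
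\[
p^{-1}\Big(\sum_{\Omega^{obs}}\big(Y_{ij}^2-(Y'_{ij})^2\big)^2\Big)^{1/2}\le2\sqrt{(1+\Theta)/p}\ \|Y-Y'\|_\infty.
\]
Since $0\in\mathcal{Y}$, Dudley's inequality gives $\E\Theta\le\theta\sqrt{1+\E\Theta}$ with $\theta=C\sqrt{\beta/p}\log^2d$. Thus $\E\Theta\le2\theta$ when $\theta\le1$.

For each $Y$, the independent centered summands in $\|\AL Y\|^2-\|Y\|_F^2$ are bounded by $C\beta/p$ and have total variance at most $C\beta/p$. Talagrand's inequality for empirical processes \cite{massart} gives
\[
\Theta\le2\E\Theta+C\sqrt{\beta\log(d)/p}+C\beta\log(d)/p
\]
with probability at least $1-d^{-10}$. The right side is at most $\frac1{80}$ when the constant in \eqref{eq:p} is large.

\emph{Case 2: $p\ge C\beta(\mu r+\log d)$.} Let $W_{ij}=p^{-1}\mathbf{1}_{\{(i,j)\in\Omega^{obs}\}}-1$. For $p\ge C\beta\log d$, the standard bounds
\[
\|\PT\AL^*\AL\PT-\PT\|\le C\sqrt{\beta\log(d)/p},\qquad\|W\|_2\le C\sqrt{d/p}
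\]
hold with probability at least $1-Cd^{-10}$; see \cite[Theorem 4.1]{cr} and \cite{bvh}. We must bound $\sum_{ij}W_{ij}X_{ij}X'_{ij}$ for $X,X'\in\mathcal{C}$. The first estimate handles the pair $\PT X,\PT X'$.

For the other pairs we use an inequality of the kind in \cite{cl}. With subscripts denoting rows, $(FN^T)_{ij}(N'G^T)_{ij}=\ip{F_i\otimes N_i'}{N_j\otimes G_j}$. Hence
\[
\Big|\sum_{ij}W_{ij}(FN^T)_{ij}(N'G^T)_{ij}\Big|\le\|W\|_2\|F\|_{2,\infty}\|G\|_{2,\infty}\|N\|_F\|N'\|_F.
\]
The matrix $\PT X=U(U^TX)+(U_\perp XV)V^T$ is a sum of one term of each form. By Lemma \ref{lem:structure}(ii), $\PTp X=F(G\Sigma)^T=(F\Sigma)G^T$ can be written in either form. Every remaining pair is therefore bounded by $C\|W\|_2\sqrt{\beta_1\beta_2}\le C\sqrt{\beta\mu r/p}$. Thus $\delta_L\le C\sqrt{\beta(\mu r+\log d)/p}\le\frac1{40}$.
\end{proof}

\subsection{Robust PCA}

Call a set of entries \emph{$\alpha$-sparse} if it has at most $\alpha d_2$ elements in each row and $\alpha d_1$ in each column. If $S$ is $\alpha$-sparse and $X=FN^T$ is an atom, then
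\begin{equation}\label{eq:alpha}
\sum_{(i,j)\in S}X_{ij}^2\le\sum_j\alpha d_1\beta_1\|N_j\|^2\le\alpha\mu r.
\end{equation}
The same bound holds for atoms $NG^T$.

Suppose first that we observe $L^*_{ij}+S^*_{ij}+E_{ij}$ for $(i,j)\in\Omega^{obs}$. The $E_{ij}$ are independent $N(0,\nu^2)$ variables, independent of $\Omega^{obs}$. Let $b$, $s^*$ and $\mathcal{E}$ be the data, $S^*$ and $E$ on $\Omega^{obs}$, each multiplied by $p^{-1/2}$. Take $A_s=I$, and let $\mathcal{S}$ consist of the $\alpha p$-sparse subsets of $\Omega^{obs}$. If this allows no outliers, omit the sparse block.

\begin{theorem}\label{thm:rmc}
Fix an admissible $L^*$. Assume \eqref{eq:p} and $\alpha\mu r\le c$. Let $S^*$ have support in $\mathcal{S}$; it may depend on $L^*$, $\Omega^{obs}$ and $E$. Take $\lambda=\frac12$ and $\gamma_L=0$. Each of the following holds with probability at least $1-Cd^{-10}$.
\begin{enumerate}
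\item[(a)] With $\tau=1$ and $\gamma_s=0$, the conclusions of Theorem \ref{thm:main}(c) hold, and
\[
\limsup_k\|L^k-L^*\|_F^2\le C\nu^2\Big(\frac{rd}p+\alpha^2\mu r\,d_1d_2\log d\Big).
\]
\item[(b)] Suppose that, given $\Omega^{obs}$, the support of $S^*$ is independent of $E$. Suppose also that its nonzero entries are at least $25\nu\sqrt{\log d}$ in magnitude. With $\tau=1$ and $\gamma_s=200\nu^2\log(d)/p$,
\[
\limsup_k\|L^k-L^*\|_F^2\le C\nu^2rd/p.
\]
\item[(c)] Let $\nu=0$ and $\gamma_s=0$. Let an adversary enlarge $\Omega^{obs}$ arbitrarily before placing $\alpha p$-sparse outliers. Then $(L^*,s^*)$ is still the only stationary point, and APGD with $\tau=p^2/32$ converges to it linearly from every start.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{thm:sampling} gives $\delta_L\le\frac1{40}$, and $\delta_s=0$ because $A_s=I$. By \eqref{eq:cross} and \eqref{eq:alpha},
\[
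\delta\le8\sqrt2\,p^{-1/2}\sqrt{\alpha p\mu r}\le12\sqrt{\alpha\mu r}\le\tfrac1{40}.
\]
This last bound is deterministic and holds for all allowed $S^*$.

With the stated probability, every row and column of $\Omega^{obs}$ has at most $2pd$ elements, and $\|E\|_\infty\le5\nu\sqrt{\log d}$. By \cite{bvh}, a standard Gaussian matrix restricted to a fixed pattern with at most $m$ entries per row and column has spectral norm at most $C(\sqrt m+\sqrt{\log d})$, with probability at least $1-d^{-10}$. Hence $\|Z\|_2\le C\nu\sqrt{d/p}$.

(a) Sets in $\mathcal{S}$ have at most $\alpha pd_1d_2$ elements. So \eqref{eq:gamma0} gives $\varepsilon_L^2\le C\nu^2rd/p$ and $\varepsilon_s^2\le C\nu^2\alpha d_1d_2\log d$. Apply the second bound of Theorem \ref{thm:main}(c).

(b) Move the noise on $\Omega$ from $\mathcal{E}$ into $s^*$, which leaves $b$ unchanged. Now $z_\Omega=0$ and
\[
4\|z\|_\infty\le20\nu\sqrt{\log(d)/p}=\sqrt{2\gamma_s}\le\min_{i\in\Omega}|s_i^*|,
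\]
so $\varepsilon_s=0$. The pattern $\Omega^{obs}\setminus\Omega$ is independent of $E$, so the bound on $\|Z\|_2$ still holds.

(c) Adding observations can only increase $\|\AL\Delta_L\|$, and it does not affect the bound on $\delta$. Therefore
\[
\|\M\Delta\|^2\ge\|\Delta\|^2-\tfrac1{40}D_L^2-\tfrac2{40}D_LD_s\ge\|\Delta\|^2-\tfrac1{20}D^2.
\]
This implies \eqref{eq:growth} with $\lambda=\frac12$. Since $\|\M\|^2\le2/p$, Theorem \ref{thm:lower} applies.
\end{proof}

Part (b) removes the factor $\log d$ from the error bound for $L^*$ stated in Theorem 3 of \cite{sm}. Compared with \cite{cgj,ww}, the sample size is linear in $\mu r$, and there is neither sample splitting nor dependence on the condition number.

Finally, we consider compressive measurements $b=\mathcal{A}(L^*+S^*)+\mathcal{E}$, so that $\AL=A_s=\mathcal{A}$.

\begin{theorem}
Let $\mathcal{A}$ have independent $N(0,1/n)$ entries. Let $\mathcal{S}$ consist of the $\alpha$-sparse sets of size at most $m$, where $1\le m\le d_1d_2$. Suppose that $\alpha\mu r\le c$ and
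\[
n\ge C\big(rd+m\log(ed_1d_2/m)\big).
\]
With probability at least $1-2e^{-cn}$, the conclusions of Theorem \ref{thm:main}(c) hold simultaneously for all admissible $(L^*,S^*)$ and all $\mathcal{E}$.
\end{theorem}

\begin{proof}
Consider the sums $X+Y$ where $X$ has rank at most $4r$, $Y$ has at most $2m$ nonzero entries, and both have Frobenius norm at most one. This set has radius at most $2$ and Gaussian width at most $C\sqrt{rd+m\log(ed_1d_2/m)}$.

Fix a small absolute constant $c_0$. The matrix deviation inequality \cite[Section 9.1]{vershynin} gives $|\|\mathcal{A}(X+Y)\|^2-\|X+Y\|_F^2|\le c_0$ on this set, with the stated probability. Hence $\kappa_L,\kappa_s\le c_0$. By polarization and \eqref{eq:alpha}, the supremum in \eqref{eq:cross} is at most $c_0+\sqrt{\alpha\mu r}$. Together with Theorem \ref{thm:main}(a), this makes all three anchored constants at most $\frac1{40}$.
\end{proof}

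\section{Conclusions}

Capping leverage scores inside the MCP gives a weakly convex regularizer for which isometry on incoherent tangent spaces is enough. APGD then reaches the noise level linearly from any start, and every stationary point is accurate. We have not optimized the constants or run numerical experiments. Two questions remain open: whether the proximal step can be computed at nearly the cost of a truncated SVD, and whether $\log^4d$ in Theorem \ref{thm:sampling} can be replaced by $\log d$ at every rank.

\end{document}
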